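# Sharp support bounds and posterior rates for shape restricted Bernstein priors

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bernstein priors are known to charge every neighborhood of a monotone, concave or unimodal function. We determine how much mass they can put there. The main step is the exact order of approximation by Bernstein polynomials with shape restricted coefficients, for every Hölder smoothness and without strict monotonicity or concavity. For a given prior on the degree, this yields the optimal order of the log prior mass and of the posterior contraction rate. An explicit prior attains both. If the degree has a polynomial tail, its posterior is minimax for all smoothness levels at once, with no logarithmic loss. If the degree is Poisson, every choice of coefficient prior loses a power of the sample size.

## 1. Introduction

Dose response curves, utility functions and gene expression profiles are often known to be monotone, concave or unimodal. Chang, Chien, Hsiung, Wen and Wu [6] built such information into a prior by restricting the coefficients of a random Bernstein polynomial. Their main results, Propositions 2–5 of [6], state that the restricted polynomials are dense in each shape class and that every neighborhood has positive prior probability. Posterior consistency was obtained in [7]. The present paper replaces density and positivity by matching upper and lower bounds.

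We work on $[0,1]$ and write
$$\varphi_{i,n}(x)=\binom ni x^i(1-x)^{n-i},\qquad F_b=\sum_{i=0}^n b_i\varphi_{i,n}.$$
A Bernstein prior draws a degree $n$ from a law $p$, and then a vector $b$ of the required shape. The sample size is $N$.

Rates for Bernstein priors have been studied mainly in density estimation. Following Ghosal [10], Kruijer and van der Vaart [16] obtained $N^{-\beta/(2\beta+2)}$, up to logarithms, for smoothness $\beta\le2$. Rousseau [21] reached the minimax rate up to logarithms with a different family of Beta mixtures, for densities positive on $(0,1)$. Under monotonicity, Chakraborty and Ghosal [5] obtained $N^{-1/3}$ by projecting a posterior, and Kim and Mak [14] obtained $(\log N/N)^{1/3}$ with a sparse basis prior. The adaptive spline result of Cao, He and Zhang [3] assumes that the shape restriction holds strictly. Strictness also appears in approximation theory. Lorentz [19] and Holtz, Nazarov and Peres [13] approximate a positive function at order $n^{-\beta/2}$ using nonnegative Bernstein coefficients. Applied to a derivative, these results lose smoothness and exclude flat points, which turn out to govern the answer.

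To describe our results, put $q=1$ for the monotone and unimodal shapes and $q=2$ for the concave shape. For smoothness $\beta\ge q$, the worst $L_r$ error of approximation is of exact order
$$n^{-\min(\beta,\;q+2+1/r)/2}$$
(Proposition 1). Rougher classes and the $C^1$ metric of [6] are also covered. Propositions 2 and 3 identify the best possible prior mass of small balls for a given degree law, and Proposition 4 does the same for posterior rates. In particular, for each shape a single prior attains $N^{-\beta/(2\beta+1)}$ for every $\beta\ge q$. The same prior attains $N^{-1/3}$ for bounded monotone or unimodal functions, or $N^{-2/5}$ for Lipschitz concave functions.

Section 2 treats approximation and the limits on prior mass. Section 3 constructs the optimal prior and studies posteriors. Section 4 works out examples, including the order statistics prior of [6]. Section 5 comments on the scope of the results.

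## 2. The Bernstein priors

### 2.1. Bernstein polynomial geometry and approximation

For $\beta>0$, let $\|F\|_{(\beta)}$ be the sum of the sup-norms of the derivatives of orders $0,\dots,\lceil\beta\rceil-1$ and the Hölder constant, of exponent $\beta-\lceil\beta\rceil+1$, of the last of them. Put $\|F\|_{(0)}=\|F\|_\infty$. Monotone means nondecreasing. Unimodal means nondecreasing and then nonincreasing.

Fix a shape, $\beta\ge q-1$ and $R>0$. Let $\mathcal S$ be the set of functions of that shape with $\|F\|_{(\beta)}\le R$. When $\beta>1$ we also impose the end conditions of [6]: $F'(0)\ge0\ge F'(1)$ in the concave case, and $F'(0)=0\ge F'(1)$ in the unimodal case.

The norm $\|\cdot\|$ is one of the following:

- the $L_r$ norm, $1\le r\le\infty$, in which case we put $j=0$;
- the norm $\|F\|_*=\|F\|_\infty+\|F'\|_\infty$, in which case we put $j=1$, $r=\infty$, and require $\beta>1$.

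Define
$$s=\min\Big\{\beta+\frac{(q-\beta)_+}{r},\ q+2+\frac1r\Big\}-j,\qquad \alpha=\max(\beta,q)-j. \tag{2.1}$$
The corresponding norm $|b|$ of a coefficient vector is
$$|b|_r=\Big(\frac1{n+1}\sum_i|b_i|^r\Big)^{1/r}\quad\text{or}\quad |b|_*=|b|_\infty+n\max_i|b_{i+1}-b_i|.$$
Jensen's inequality and $\int\varphi_{i,n}=1/(n+1)$ give $\|F_b\|\le|b|$. We write $[G]=(G(i/n))_{i=0}^n$. Constants in $\lesssim$ and $\asymp$ do not depend on $n$, $N$, $\epsilon$ or $F\in\mathcal S$.

For $n\ge3$, let $K_n^\circ$ be the set of sequences $(b_0,\dots,b_n)$ of the given shape. Let $K_n\subset K_n^\circ$ be the closure of the coefficient set of [6]. An *end correction* $b\mapsto\tilde b$ maps $K_n^\circ$ into $K_n$, as follows.

- (Monotone) $K_n=K_n^\circ$ and $\tilde b=b$.
- (Concave) $K_n$ requires $b_0\le b_1$ and $b_{n-1}\ge b_n$. Replace $b_0$ by $\min(b_0,b_1)$ and $b_n$ by $\min(b_{n-1},b_n)$.
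- (Unimodal) $K_n$ requires $b_0=b_1\le\dots\le b_l\ge\dots\ge b_n$ for some $2\le l\le n-1$. Replace both $b_0$ and $b_1$ by $\min(b_1,b_2)$, and $b_n$ by $\min(b_{n-1},b_n)$.

The end correction fixes $K_n$ and is Lipschitz in each norm $|\cdot|$, with an absolute constant.

**Proposition 1.** *For each shape and each norm,*
$$\sup_{F\in\mathcal S}\ \inf_{b\in K_n}\|F_b-F\|\asymp n^{-s/2}.$$
*More precisely, the following hold for all large $n$.*

*(i) (Upper bound) For each $F\in\mathcal S$ there are $a\in K_n^\circ$ and a function $F^*$, the same for all the norms, such that $\|F^*\|_{(\beta)}\le7R$, $|a-[F]|_\infty\lesssim1/n$, and*
$$|a-[F^*]|+\|F_{\tilde a}-F\|\lesssim n^{-s/2}.$$
*If $\beta\le2$, then $F^*=F$.*

*(ii) (Lower bound) Some $F\in\mathcal S$ satisfies $\|F_b-F\|\gtrsim n^{-s/2}$ for all $b\in K_n^\circ$. If $\beta\ge q+2+1/r$, one $C^\infty$ function serves for all large $n$.*

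The function $F^*$ comes from the iterated Boolean sums of Micchelli [20]; a corrected function plays a similar role in [21]. It need not have the shape of $F$. The main work is to switch the correction off wherever it could destroy the shape, and to bound the cost.

*Proof of (i).* Put $h=n^{-1/2}$, $\nu=\min(\beta,q+2)$ and $BG=F_{[G]}$. Differentiation gives
$$(BG)^{(k)}(x)=\kappa_{n,k}\,\mathsf E\,G^{(k)}(\xi_x),\qquad \kappa_{n,k}=\frac{n!}{(n-k)!\,n^k}\le1, \tag{2.2}$$
where $n\xi_x$ is the sum of a Binomial$(n-k,x)$ variable and $k$ independent uniform variables on $[0,1]$. We have $\mathsf E|\xi_x-x|^u\lesssim h^u$ for each fixed $u>0$. Iterating gives a representation of the same kind for $B^2$ and $B^3$. Under the monotone coupling, $\mathsf E|\xi_x-\xi_y|\le|x-y|$. Hence $B$ does not increase $\|\cdot\|_{(\beta)}$.

*Step 1: the case $\beta\le2$.* Take $F^*=G=F$ and $a=[F]$. Since $B$ reproduces linear functions, (2.2) gives $\|BF-F\|_\infty\lesssim h^\beta$. If $\beta>1$, it also gives $\|(BF-F)'\|_\infty\lesssim h^{\beta-1}$.

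Moreover, $\|BF-F\|_1\lesssim h^q$. For $q=1$, the upper level sets of $F$ are intervals. By Chebyshev's inequality, an endpoint $z$ of an interval contributes at most $\min\{1,h^2/(x-z)^2\}$ to the error at $x$ for its indicator. Integrate over $x$ and over the levels. For $q=2$, we have $BF\le F$ and
$$\int(F-BF)=\int F-\frac1{n+1}\sum_iF(i/n)\lesssim\frac1n,$$
because $F$ is Lipschitz. Interpolation between $L_1$ and $L_\infty$ gives $\|F_a-F\|\lesssim h^s$. The end correction is treated in Step 5.

*Step 2: the correction for $\beta>2$.* Put $Q=I-B$, $\rho=(Q+Q^2)F$ and
$$F^*=F+\rho=(3I-3B+B^2)F.$$
Then $\|F^*\|_{(\beta)}\le7R$ and $BF^*=F-Q^3F$. In the remaining estimates we may assume $\beta\le q+3$, since $s$ is constant beyond that value.

Let $P_x$ be the Taylor polynomial of $F$ at $x$, of degree $\lceil\beta\rceil-1\le4$. By (2.2), the remainder $F-P_x$ contributes $O(h^{\beta-k})$ to the $k$th derivative at $x$ of $BF$, $B^2F$ and $B^3F$, for $k\le2$. On polynomials of degree at most four, the binomial moment formulas give
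$$QP(y)=-\tfrac12h^2y(1-y)P''(y)+O(h^4)$$
coefficientwise. Consequently,
$$\|(BF^*-F)^{(k)}\|_\infty\lesssim h^{\beta-k},\qquad k=0,1, \tag{2.3}$$
$$\rho^{(k)}(x)=-\frac{h^2}2\frac{d^k}{dy^k}\big\{y(1-y)P_x''(y)\big\}\Big|_{y=x}+O(h^4+h^{\beta-k}),\qquad k=0,1,2. \tag{2.4}$$

Now put $f=F^{(q)}$, $\sigma=\beta-q\in(0,3]$, and
$$D_t(x)=t^\sigma+\sum_{1\le k<\sigma}t^k|f^{(k)}(x)|.$$
Expand $F$ at $x$ to degree $q$ only. The $k$th derivative of the remainder at $y$ is $O(|y-x|^{q-k}D_{|y-x|}(x))$. The operator $Q+Q^2$ annihilates linear functions and is $O(h^2)$ on quadratics. Thus (2.2) gives
$$|\rho^{(k)}(x)|\lesssim(q-1)h^2|f(x)|+h^{q-k}D_h(x),\qquad 0\le k\le q. \tag{2.5}$$

*Step 3: restoring the shape.* Let $H=Lh\le1$, where $L$ is a large constant, and put
$$Z=\{x\in[0,1]:|f(x)|\le D_H(x)\}.$$
Given $Z_0\subset Z$, mollifying an indicator yields a smooth $\chi$ with values in $[0,1]$ that vanishes near $Z_0$, equals one at distance at least $3H$ from $Z_0$, and satisfies $|\chi^{(k)}|\lesssim H^{-k}$. Define
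$$G=F+\chi\rho,\qquad a=[G].$$
By (2.4), $|a-[F]|_\infty\lesssim h^2$. For $x\notin Z$, Leibniz's rule and (2.5) give
$$|(\chi\rho)^{(q)}(x)|\le C\big(L^{-2}+L^{-\min(1,\sigma)}\big)|f(x)|,$$
with $C$ independent of $L$ and $Z_0$. Fix $L$ so that the right side is at most $|f(x)|/2$. Then $G^{(q)}$ has the sign of $f$ outside $Z\setminus Z_0$. From now on constants may depend on $L$.

If $x$ is within $3H$ of a point $z\in Z$, Taylor expansion at $x$ bounds both $|f(z)-f(x)|$ and $D_H(z)$ by a multiple of $D_H(x)$. Hence, for such $x$,
$$|f(x)|\le C_1D_H(x). \tag{2.6}$$
Put $T=\max(7,2C_1)$.

For the monotone and concave shapes, take $Z_0=Z$. For the unimodal shape, let $x_0$ be a mode. The end conditions ensure that $f(x_0)=0$. If $|F''(x_0)|\le\Lambda h^{\nu-2}$, where $\Lambda$ is a large constant, again take $Z_0=Z$. In these cases $G$ has the required shape.

Otherwise $F''(x_0)=-A$ with $A>\Lambda h^{\nu-2}$. The function $F''$ is Hölder of exponent $\nu-2$, and $|\rho''|\lesssim h^{\nu-2}$ by (2.4). So, for large $\Lambda$, on $I=\{x\in[0,1]:|x-x_0|\le(T+3)H\}$ we have
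$$-2A\le F''\le-A/2,\qquad|\rho''|\le A/2,\qquad D_H\le3AH,\qquad|f(x)|\ge A|x-x_0|/2.$$
Thus $Z\cap I$ lies within $6H$ of $x_0$. Take $Z_0=Z\setminus I$. Within $TH$ of $x_0$ we have $\chi=1$, and $G$ is concave there. Beyond distance $6H$ from $x_0$, $G'$ has the sign of $f$. Therefore $G$ is unimodal. In every case, $a\in K_n^\circ$.

*Step 4: the cost of the cutoff.* Put $e=F^*-G=(1-\chi)\rho$. We claim that
$$\big\|\,|e|+h|e'|\,\big\|_r\lesssim h^{\min(\beta,\,q+2+1/r)}. \tag{2.7}$$
Only points within $3H$ of $Z_0$ contribute. At these points (2.6) holds and $|e|+h|e'|\lesssim|\rho|+h|\rho'|$.

Within $TH$ of an endpoint, (2.4) bounds the last quantity by a multiple of $h^3|F''(x)|+h^4+h^\beta$. This is $O(h^\nu)$. For $q=1$ that is immediate, and for $q=2$ it follows from $|F''(x)|\lesssim D_H(x)\lesssim h^{\min(1,\sigma)}$. Within $TH$ of the mode $x_0$, either $e=0$, or $|F''|\lesssim h^{\nu-2}$ and (2.4) again gives $O(h^\nu)$. These regions have measure $O(h)$, so they contribute $O(h^{\nu+1/r})$ to (2.7).

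At any remaining point $x$, the function $f$ has one sign on $[x-TH,x+TH]\subset[0,1]$. We argue as in Glaeser's inequality [12], omitting the terms in $f''$ when $\sigma\le2$. If $\sigma>1$, expansion of $f(x\pm TH)$ gives
$$TH|f'(x)|\le|f(x)|+C_T\big(H^2|f''(x)|+H^\sigma\big).$$
Insert (2.6) and absorb the term $C_1H|f'(x)|$ on the left. This gives $h|f'(x)|\lesssim h^2|f''(x)|+h^\sigma$. Hence, for every $\sigma$,
$$D_H(x)\lesssim h^2|f''(x)|+h^\sigma.$$
By (2.5),
$$|e(x)|+h|e'(x)|\lesssim h^\beta+h^{q+2}|f''(x)|\,1_Y(x).$$
Here $Y$ is empty if $\sigma\le2$. Otherwise, for a suitable constant $C_2$,
$$Y=\{x\in[0,1]:\ |f''(x)|\ge h^{\sigma-2},\ |f'(x)|\le C_2h|f''(x)|\}.$$

Suppose $\sigma>2$ and put $u=1/(\sigma-2)\ge1$. For $x\in Y$, let $I_x$ be the open interval centered at $x$ with radius $(|f''(x)|/2R)^u<1$. On $I_x\cap[0,1]$, the ratio $f''/f''(x)$ lies in $[1/2,3/2]$. So $f'$ is monotone there with slope at least $|f''(x)|/2$ in absolute value, while $|f'|\lesssim h|f''(x)|$ on $Y\cap I_x$. It follows that $Y\cap I_x$ has measure $O(h)$, and
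$$\int_{Y\cap I_x}|f''|^u\lesssim h|I_x|.$$
The compact set $Y$ has a finite cover by these intervals in which no point is covered more than twice. Summation gives $\int_Y|f''|^u\lesssim h$. Using boundedness of $f''$ when $r\ge u$, and Hölder's inequality when $r<u$, we obtain $\|f''1_Y\|_r\lesssim h^{\min(1/r,\sigma-2)}$. This proves (2.7).

We have $|[e]|_r\lesssim\|e\|_r+n^{-1}\|e'\|_r$ and $|[e]|_*\le\|e\|_*$. Thus (2.3) and (2.7) give
$$|a-[F^*]|+\|F_a-F\|\lesssim h^s.$$

*Step 5: the end correction.* If $\beta\le1$, at most three entries change, each by $O(n^{-\beta})$. Thus $|\tilde a-a|_r\lesssim h^{2\beta+2/r}\le h^s$.

Let $\beta>1$. By the bound already proved in $\|\cdot\|_*$, the numbers $n(a_1-a_0)=F_a'(0)$ and $n(a_n-a_{n-1})=F_a'(1)$ are within $O(h^{\nu-1})$ of $F'(0)$ and $F'(1)$. In the unimodal case, also $n(a_2-a_1)=G'(\xi)$ for some $\xi\le2/n$. Here $|F'(\xi)|\lesssim h^{\nu-1}$ because $F'(0)=0$. Further, $\|G'-F'\|_\infty\lesssim h^{\nu-1}$, trivially if $\beta\le2$ and by (2.4) and (2.7) otherwise.

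It follows that $|\tilde a-a|_\infty\lesssim h^{\nu+1}$ and $|\tilde a-a|_*\lesssim h^{\nu-1}$. Since $s\le\nu+1$ when $j=0$, and $s=\nu-1$ when $j=1$, part (i) follows. $\square$

*Proof of (ii).* Put $t=h/10$. For $m\le n$ and $y\in[1/8,7/8]$,
$$\frac{\varphi_{i,m}(y-t)\varphi_{i,m}(y+t)}{\varphi_{i,m}(y)^2}=\Big(1-\frac{t^2}{y^2}\Big)^i\Big(1-\frac{t^2}{(1-y)^2}\Big)^{m-i}\ge1-64nt^2>\frac14.$$
By the arithmetic-geometric mean inequality, every nonnegative combination $g$ of these basis polynomials satisfies
$$\mathcal Lg(y):=g(y)-8g(y-t)-\tfrac18g(y+t)\le0. \tag{2.8}$$

Given a smooth $f\ge0$ with compact support in $(0,1/2)$, define $F(x)$ in the monotone, concave and unimodal cases, respectively, as
$$c\int_0^xf,\qquad-c\int_0^x(x-y)f(y)\,dy,\qquad c\int_0^{\min(x,1-x)}f. \tag{2.9}$$
We use two choices of $f$. Each comes with points $y_1,\dots,y_{k_0}\in[1/6,1/4]$, at least $4t$ apart, and a number $\mu>0$ such that $\mathcal Lf\ge\mu$ within $t/10$ of each $y_k$.

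(A) Let $\omega\ge0$ be smooth, supported in $[-1/2,1/2]$, and equal to one on $[-1/4,1/4]$. Put $\theta=\min(1,\beta-q+1)$. Take $k_0\asymp t^{-\theta}$ points spread evenly over $[1/6,1/4]$, and set
$$f(x)=t^{\beta-q}\sum_k\omega\big((x-y_k)/t\big),\qquad\mu=t^{\beta-q}.$$
For $\beta\ge q$, scaling gives $\|F\|_{(\beta)}\lesssim c$. The same holds for $\beta<q$, because the integral of $f$ over an interval of length $u$ is $O(\min\{ut^{\theta-1},t^\theta+u\})=O(u^\theta)$.

(B) Let $f$ be a fixed function equal to $(x-1/5)^2$ near $1/5$. Take $k_0=1$ and $y_1=1/5+t$. Since $0.81-0.08-4.41/8>1/6$, we may take $\mu=t^2/6$.

In both cases $F\in\mathcal S$ for small $c$. Let $b\in K_n^\circ$. Put $g=F_b'$ if $q=1$, and $g=-F_b''$ if $q=2$. For the monotone and concave shapes, (2.8) applies directly.

For the unimodal shape, we may assume $\|F_b-F\|_1\le1$. By the symmetry of $F$, we may also assume that $b$ has a mode $l\ge n/2$. Nikolskii's inequality $\|F_b\|_\infty\le(n+1)^2\|F_b\|_1$ gives $b_i\ge\min(b_0,b_n)\ge-Cn^2$. The mean of the $b_i$ is $\int F_b=O(1)$, so $|b|_\infty\lesssim n^3$. The negative terms of
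$$g=n\sum_i(b_{i+1}-b_i)\varphi_{i,n-1}$$
have $i\ge n/2$. By Hoeffding's inequality their sum is exponentially small on $[0,1/3]$. Thus (2.8) holds near the $y_k$ up to an exponentially small error.

In all cases, $\mathcal L(cf-g)\ge c\mu/2$ within $t/10$ of $y_k$. Integrate this against a fixed smooth probability density rescaled to that interval. Integrating by parts $q-j$ times and applying Hölder's inequality gives
$$\mu\lesssim t^{j-q-1/r}\,\|(F-F_b)^{(j)}\|_{L_r(y_k-2t,\,y_k+2t)}.$$
These intervals are disjoint, so $\|F-F_b\|\gtrsim\mu t^{q-j}(k_0t)^{1/r}$. Choices (A) and (B) give the two terms of the minimum in (2.1). $\square$

### 2.2. Bayesian regression

We observe $Y_i=F(X_i)+\zeta_i$, $i=1,\dots,N$. The errors are independent standard normal variables; any known variance reduces to this case by scaling. The $X_i$ are i.i.d., independent of the errors, with a density bounded away from zero and infinity on $[0,1]$.

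A Bernstein prior $\pi$ is any probability measure on $\bigcup_{n\ge3}\{n\}\times K_n^\circ$ that does not depend on $N$. Its degree law is assumed to satisfy, for some $c_1,c_2>0$ and all large $n$,
$$e^{-c_1\lambda(n)}\le p(n)\le\sum_{k\ge n}p(k)\le e^{-c_2\lambda(n)},\qquad\lambda(x)=x^\gamma(\log x)^\delta. \tag{2.10}$$
Here either $\gamma>0$ and $\delta\ge0$, or $(\gamma,\delta)=(0,1)$. Polynomial tails correspond to $(0,1)$, geometric tails to $(1,0)$, and Poisson tails to $(1,1)$.

### 2.3. Prior mass of small balls

From now on we assume that either $\beta\ge q$ or the norm is $L_2$. Put
$$\Phi_\pi(\epsilon)=\sup_{F\in\mathcal S}\big\{-\log\pi(\|F_b-F\|<\epsilon)\big\},\qquad\Psi(\epsilon)=\epsilon^{-1/\alpha}+\lambda(\epsilon^{-2/s}).$$
The support results of [6] say that the expression in braces is finite for each $F$.

**Proposition 2.** *Every Bernstein prior obeying the last inequality in (2.10) satisfies $\Phi_\pi(\epsilon)\gtrsim\Psi(\epsilon)$ as $\epsilon\to0$.*

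*Proof.* When $F_b$ is rewritten in degree $n+1$, its coefficients are the values at $i/(n+1)$ of the polygon through the points $(i/n,b_i)$. They therefore keep their shape. By Proposition 1(ii), some $F\in\mathcal S$ has no admissible polynomial of degree at most $c\epsilon^{-2/s}$ within distance $\epsilon$. Hence $\Phi_\pi(\epsilon)\gtrsim\lambda(\epsilon^{-2/s})$.

Next, take $F_0$ as in (2.9), with a fixed $f$ equal to one on $[1/8,1/4]$. Consider the functions
$$F_0(x)+c'J^{-\max(\beta,q)}\sum_k\tau_k\,\omega(Jx-k),\qquad\tau_k\in\{0,1\}, \tag{2.11}$$
where the sum runs over the bumps supported in $[1/8,1/4]$. For suitably small $c$ and $c'$, they belong to $\mathcal S$. The Varshamov–Gilbert bound selects $e^{c''J}$ of them, any two of which differ in a fixed proportion of the bumps. Their mutual distances are $\gtrsim J^{-\alpha}$. If $J$ is a small multiple of $\epsilon^{-1/\alpha}$, their $\epsilon$-balls are disjoint, and one of these has mass at most $e^{-c''J}$. $\square$

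## 3. Bayesian inference

The prior that attains this bound is specified by two sampling algorithms. The first generates an unrestricted curve. It randomizes the coding of smooth functions by Kolmogorov and Tikhomirov [15], with a mesh refinement in the spirit of Birman and Solomjak [2]. The second imposes the shape by projection. Lin and Dunson [18] project posteriors, and projected priors are discussed by Duan, Cho and Yin [9]. All draws below are independent, and "geometric" refers to the law $2^{-k}$, $k\ge1$.

**Algorithm 1.** (*Unrestricted curve*)

1. Generate geometric variables $d,J,u$ and $m_1,\dots,m_J$. Put $\theta=2^{-u}$.
2. Divide the cell $[(i-1)/J,i/J]$ into $m_i$ equal parts. Call the resulting nodes $0=t_0<\dots<t_m=1$.
3. Generate integers $Z_0,\dots,Z_m$ with probabilities proportional to $(1+|z|)^{-2}$.
4. Put $z_k=Z_k$ for $k<d$. For $k\ge d$, put $z_k=\lfloor Q_k(t_k)\rfloor+Z_k$, where $Q_k$ is the polynomial of degree less than $d$ through the preceding $d$ points $(t_i,z_i)$.
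5. On $[t_{k-1},t_k]$, let $W$ be the Lagrange interpolant of the values $\theta z_i$ at the leftmost block of $\max(2,d)$ consecutive nodes containing $t_{k-1}$ and $t_k$. Use all nodes if there are fewer.

**Algorithm 2.** (*The Bernstein prior $\pi^*$*)

1. Generate $n\sim p$ and $W$, and put $w=[W]$.
2. For the monotone and concave shapes, put $K=K_n^\circ$ and $K'=K_n$. For the unimodal shape, choose $l$ uniformly from $\{0,\dots,n\}$. Let $K$ consist of the sequences with mode $l$, and $K'$ of the members of $K_n$ with mode $\min\{\max(l,2),n-1\}$.
3. Toss a fair coin. On heads, let $v=\mathcal P_0w$ be the Euclidean projection of $w$ on $K$. On tails, let $v=\mathcal P_1w$ have $v_0=w_0$, and obtain its increments by projecting those of $w$ on the cone of increments of $K$.
4. Output $b=\tilde v+e^{-n}U$, where $U$ is uniform on $K'\cap[-1,1]^{n+1}$.

This prior does not involve $\beta$, $R$, $N$ or the norm. The term $e^{-n}U$ serves only to give $b$ a conditional density on the linear span of $K_n$, as in [6].

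We need two lemmas. Stability results like the first are due to Wang and Shen [22] and Lebair and Shen [17]. We include a proof, based on the argument of Ciesielski [8].

**Lemma 1.** *The map $\mathcal P_0$ is $3$-Lipschitz in every norm $|\cdot|_r$, and is $1$-Lipschitz if $q=1$. The map $\mathcal P_1$ is $2$-Lipschitz in $|\cdot|_*$.*

*Proof.* Projection on a polyhedral cone is continuous and piecewise linear. Its pieces are orthogonal projections on the spans of faces. These matrices are symmetric, so by duality and interpolation it suffices to bound them in $|\cdot|_\infty$. If $q=1$, they average over blocks and have norm one.

If $q=2$, they project on the sequences that are linear between given knots. Let $\psi_k$ be the hat sequences, which sum to one. Over a gap of length $g$ adjacent to its knot, with half weight at the knot, the sums of $\psi_k$ and $\psi_k^2$ are $g/2$ and $(2g^2+1)/(6g)$. Hence $\langle\psi_k,\psi_k\rangle\ge\frac23\langle\psi_k,1\rangle$, also at the two end knots. If the projection of $y$ is $\sum c_k\psi_k$, the normal equation at an index maximizing $|c_k|$ gives
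$$\tfrac13|c_k|\langle\psi_k,1\rangle\le|\langle\psi_k,y\rangle|\le|y|_\infty\langle\psi_k,1\rangle.$$

Finally, $\mathcal P_1$ acts on increments by truncation at zero, or by projection on the nonincreasing sequences. Both are contractions in the maximum norm. $\square$

**Lemma 2.** *For large $J$, each of the following events has probability at least $e^{-CJ}$ under Algorithm 1.*

*(i) (Smooth) Given $G$ with $\|G\|_{(\beta)}\le7R$ and $\beta\ge1$: for all $n$, $|[W-G]|_\infty\lesssim J^{-\beta}$ and, if $\beta>1$, $|[W-G]|_*\lesssim J^{1-\beta}$.*

*(ii) (Rough) Given $F\in\mathcal S$: if $q=2$, $\|W-F\|_\infty\lesssim J^{-2}$; if $q=1$, $\|W\|_\infty\le R+1/J$ and $|[W-F]|_2\lesssim J^{-1}$ for all $n\ge J^2$.*

*Proof.* We exhibit one suitable outcome in each case.

(i) Take $d=\lceil\beta\rceil$, all $m_i=1$, $\theta\in(J^{-\beta}/2,J^{-\beta}]$ and $z_k=\lfloor G(t_k)/\theta\rfloor$. For $k\ge d$, $Z_k$ is a $d$th difference of $z$, and so is bounded. The first $d$ values are $O(J^\beta)$. This outcome has probability at least $e^{-CJ}$. On each block, the data differ from a Taylor polynomial of $G$ by $O(J^{-\beta})$, and interpolation reproduces that polynomial. Thus $W-G=O(J^{-\beta})$ and, if $\beta>1$, $W'-G'=O(J^{1-\beta})$ between nodes. Since $W$ is continuous, both bounds follow.

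(ii) Let $V_i$ be the variation of $F^{(q-1)}$ on the $i$th cell, taken closed if $q=1$ and open if $q=2$. Then $\sum V_i\le4R$. Take $d=q$, $m_i=1+\lfloor JV_i\rfloor$, $\theta\in(J^{-q}/2,J^{-q}]$ and $z_k=\lfloor F(t_k)/\theta\rfloor$. Then $m\lesssim J$, and $W$ is piecewise linear.

For $q=1$, clearly $\sum_{k\ge1}|Z_k|\lesssim J$. For $q=2$, let $\ell_k=t_k-t_{k-1}$, and let $S_k$ be the slope of the chord of $F$ on that interval. Then
$$|Z_k|\le\ell_k|S_k-S_{k-1}|/\theta+3+\ell_k/\ell_{k-1},\qquad k\ge2.$$
The last ratio is one inside a cell, and at most $m_i$ on leaving the $i$th cell. So $\sum_{k\ge2}|Z_k|\lesssim J$. In both cases the initial values are $O(J^q)$, and the outcome has probability at least $e^{-CJ}$.

For $q=2$, the error on the $i$th cell is at most $\theta+V_i/(Jm_i)\le2J^{-2}$. For $q=1$, the error on a subinterval is at most $\theta$ plus the variation of $F$ there. Each subinterval has length $\ell\gtrsim J^{-2}$, and so contains $O(n\ell)$ points $i/n$. Hence
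$$|[W-F]|_2^2\lesssim\theta^2+\sum_i\frac{V_i^2}{Jm_i}\lesssim J^{-2}.\qquad\square$$

**Proposition 3.** *(Optimal prior mass) Under (2.10), for each shape, $\Phi_{\pi^*}(\epsilon)\asymp\Psi(\epsilon)$ as $\epsilon\to0$. Moreover, given $n$, the law of $b$ has support $K_n$.*

*Proof.* The lower bound is Proposition 2. For the upper bound, take $J=\lceil\epsilon^{-1/\alpha}\rceil$ and $n=\lceil\epsilon^{-2/s}\rceil$. Let $a$ and $F^*$ be as in Proposition 1.

If $\beta\ge q$, apply Lemma 2(i) to $F^*$. If $\beta<q$, then $F^*=F$ and Lemma 2(ii) applies; when $q=1$ we have $s<1$, so $n\ge J^2$ for small $\epsilon$. In either case, $|w-[F^*]|\lesssim\epsilon$ with probability at least $e^{-CJ}$.

Independently, with probability at least $p(n)/(2n+2)$, Algorithm 2 selects this $n$, the map $\mathcal P_j$, and a cone $K$ containing $a$. Since $\mathcal P_ja=a$, Lemma 1 then gives
$$\|F_b-F\|\le|\tilde v-\tilde a|+e^{-n}|U|+\|F_{\tilde a}-F\|\lesssim|w-[F^*]|+n^{-s/2}\lesssim\epsilon. \tag{3.1}$$
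Thus $\Phi_{\pi^*}(C\epsilon)\lesssim J+\lambda(n)+\log n\lesssim\Psi(\epsilon)$. Rescaling $\epsilon$ proves the bound.

Every vector in $\mathbb R^{n+1}$ is $[G]$ for some polynomial $G$. So $w$ has full support by Lemma 2(i). The projections and the end correction fix each point of $K_n$, for a suitable $l$, and zero lies in the support of $U$. This proves the last assertion. $\square$

**Remark.** For the $L_2$ norm, the event used above also satisfies $\|F_b\|_\infty\le R+o(1)$. If $q=1$ and $\beta<1$, this holds because $\mathcal P_0$ and the end correction do not increase the maximum norm. Otherwise $|w-a|_\infty\to0$, and the computation in (3.1) can be repeated in the sup-norm. Consequently, for any $M>R$, the $L_2$ bound also holds for the prior $\pi^*_M$ obtained by conditioning on $\|F_b\|_\infty\le M$. A known bound on the regression function is likewise used in Algorithm 5 of [6].

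We now take the $L_2$ norm in (2.1), and put
$$\epsilon_N=N^{-\alpha/(2\alpha+1)}+\Big(\frac{(\log N)^\delta}{N}\Big)^{s/(2s+2\gamma)}. \tag{3.2}$$
Direct substitution shows that $\Psi(\epsilon_N)\asymp N\epsilon_N^2$.

**Proposition 4.** *Fix a shape, $\beta\ge q-1$ and $M>R$.*

*(i) (Attainment) Under (2.10), for some constant $C$,*
$$\sup_{F\in\mathcal S}\mathsf E_F\,\pi^*_M\big(\|F_b-F\|_2>C\epsilon_N\mid\text{data}\big)\to0.$$

*(ii) (Optimality) Let $\pi$ be any Bernstein prior obeying the last inequality in (2.10). For every $\eta>0$ there is $c>0$ such that, for infinitely many $N$,*
$$\inf_{F\in\mathcal S}\mathsf E_F\,\pi\big(\|F_b-F\|_2<c\epsilon_N\mid\text{data}\big)<\eta.$$

Part (i) follows the testing method of Ghosal, Ghosh and van der Vaart [11], with a summability device as in Barron and Cover [1]. Part (ii) iterates the prior mass ratio argument used by Castillo [4].

*Proof.* Write $\mathcal B(\epsilon)$ for the $L_2$ ball about $F$, and $\mathcal I_N$ for the prior integral of the likelihood ratio against $F$. Let $g_k$ be the average of $(F_b-F)^k$ under the prior conditioned on $\mathcal B(\epsilon)$. Jensen's inequality gives
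$$\log\mathcal I_N\ge\log\pi(\mathcal B(\epsilon))+\sum_i\zeta_ig_1(X_i)-\tfrac12\sum_ig_2(X_i).$$
The first sum has second moment $O(N\epsilon^2)$. The second is nonnegative with mean $O(N\epsilon^2)$. So, with probability at least $1-\eta/2$,
$$\mathcal I_N\ge\pi(\mathcal B(\epsilon))\exp\{-C_\eta(1+N\epsilon^2)\}. \tag{3.3}$$
If the prior is uniformly bounded, the second sum also has variance $O(N\epsilon^2)$. Then (3.3) holds with a fixed constant and probability $1-O(1/(N\epsilon^2))$.

(i) By Proposition 3 and the remark, $\mathcal I_N\ge e^{-C_0N\epsilon_N^2}$ with probability tending to one, uniformly in $F$.

Let $P(\vartheta)$ be the probability of an outcome $\vartheta$ of Algorithm 1. For small $\kappa>0$, we have $\sum_\vartheta P(\vartheta)^{1-\kappa}<\infty$. Indeed, the sums
$$A_\kappa=\sum_z\mathsf P(Z_0=z)^{1-\kappa},\qquad A_\kappa'=\sum_{m\ge1}2^{-m(1-\kappa)}A_\kappa^m$$
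tend to one as $\kappa\to0$. Hence $\sum_J2^{-J(1-\kappa)}(A'_\kappa)^J$ converges for small $\kappa$, as do the sums over $d$ and $u$.

Put $V=AN\epsilon_N^2$, and retain the outcomes with $P(\vartheta)\ge e^{-V}$ and $n\le e^V$. The discarded prior mass is $O(e^{-cV})$, with $c$ independent of $A$. The retained outcomes give at most $e^{4V}$ vectors $\tilde v$. The term $e^{-n}U$ is smaller than $\epsilon_N$ unless $n\le\log(1/\epsilon_N)$, and in that case its range is covered by $\exp\{O(\log^2N)\}$ balls of radius $\epsilon_N$. The retained functions are therefore covered by $e^{5V}$ sup-norm balls of radius $\epsilon_N$.

On functions bounded by $M$, the Hellinger distance between the laws of $(X,Y)$ is equivalent to the $L_2$ distance. We use the Le Cam–Birgé theorem [11, Section 7]: if two laws are at Hellinger distance $\Delta$, the first can be tested against the ball of radius $\Delta/2$ about the second, with both error probabilities at most $e^{-cN\Delta^2}$.

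Apply this to each covering ball that contains a retained function with $\|F_b-F\|_2>C\epsilon_N$, and take the maximum of the tests. By Fubini's theorem, the expected posterior mass in (i) is at most
$$o(1)+e^{5V-c'C^2N\epsilon_N^2}+e^{C_0N\epsilon_N^2}\big\{e^{-c'C^2N\epsilon_N^2}+O(e^{-cV})\big\}.$$
This tends to zero when first $A$ and then $C$ are chosen large.

(ii) Let $c\le1$, and suppose that the expected posterior mass of $\mathcal B(c\epsilon_N)$ is at least $\eta$ for all $F\in\mathcal S$ and all $N\ge2^{k_1}$. We may take $k_1$ large. Put $\phi_F(\epsilon)=-\log\pi(\mathcal B(\epsilon))$. The numerator of that posterior probability has expectation $\pi(\mathcal B(c\epsilon_N))$. Applying (3.3) at radius $2c\epsilon_N$ therefore gives
$$\phi_F(c\epsilon_N)\le\phi_F(2c\epsilon_N)+C'_\eta(1+c^2N\epsilon_N^2). \tag{3.4}$$

The quantity $\phi_F(2c\epsilon_{2^{k_1}})$ is bounded over $\mathcal S$. Indeed, $\mathcal S$ is totally bounded in $L_2$, so it has a finite cover by balls of radius $c\epsilon_{2^{k_1}}$ centered in $\mathcal S$. Each of these has positive prior mass, by our supposition.

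Since $\epsilon_N\le2\epsilon_{2N}$, we can sum (3.4) over $N=2^{k_1},\dots,2^k$. By (3.2), the sum of the terms $N\epsilon_N^2$ is of the order of the last one. Thus, along $N=2^k\to\infty$,
$$\Phi_\pi(\epsilon_N)\le\Phi_\pi(c\epsilon_N)\le\big(C''_\eta c^2+o(1)\big)N\epsilon_N^2,$$
with $C''_\eta$ independent of $c$. For small $c$, this contradicts Proposition 2. $\square$

**Remark.** For arbitrary fixed design points, as in the model of [6], part (i) holds for $\beta\ge q$ in the empirical $L_2$ norm. Here $\pi^*$ needs no conditioning, and $s$ is computed with $r=\infty$. To see this, use sup-norm balls in (3.3), so that $\sum g_2(X_i)\le N\epsilon^2$, and use Gaussian likelihood ratio tests. The covering argument is already in the sup-norm.

## 4. Examples

### 4.1. Isotonic regression with the order statistics prior

Consider Algorithm 1 of [6], with a Poisson degree that is not truncated from above. Let $(b_0,b_n)$ be uniform on $\{-M\le b_0\le b_n\le M\}$, with $M>R$. The other coefficients are uniform order statistics between these two.

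**Proposition 5.** *For this prior, $\Phi_\pi(\epsilon)\asymp\epsilon^{-2/s}\log(1/\epsilon)$. Both conclusions of Proposition 4 hold with $\epsilon_N=(\log N/N)^{s/(2s+2)}$.*

*Proof.* Since $s\le\alpha$, the lower bounds are Propositions 2 and 4(ii) with $\gamma=\delta=1$.

Take $n$ to be a large multiple of $\epsilon^{-2/s}$, and $a$ as in Proposition 1. Consider the vectors $a+v$, where $v$ is nondecreasing with entries in $[0,\epsilon/(4n)]$. For small $\epsilon$ they lie in $K_n\cap[-M,M]^{n+1}$, and their polynomials are within $\epsilon$ of $F$. They fill a volume $(\epsilon/4n)^{n+1}/(n+1)!$, on which the conditional density is at least $c^n$. Hence $\Phi_\pi(\epsilon)\lesssim n\log n$.

For the posterior, repeat the proof of Proposition 4(i), retaining the degrees $n\le V/\log N$. The discarded mass is at most $e^{-cV}$, and the covering number is $e^{O(V)}$. $\square$

This rate never improves on $(\log N/N)^{7/18}$. A single $C^\infty$ monotone function shows this, because the proof of Proposition 4(ii) applies to the class consisting only of the function in choice (B).

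### 4.2. Choice of the degree prior

The minimax rate over $\mathcal S$ is $N^{-\alpha/(2\alpha+1)}$; the lower bound is the usual application of Assouad's lemma to (2.11). Proposition 4 gives the following best rates over all coefficient priors, with $s$ computed for $L_2$.

| Degree law | Best rate | Minimax for | Smooth limit, $q=1$ | Smooth limit, $q=2$ |
|---|---|---|---|---|
| Poisson | $(\log N/N)^{s/(2s+2)}$ | no $\beta$ | $(\log N/N)^{7/18}$ | $(\log N/N)^{9/22}$ |
| $p(n)\propto e^{-\sqrt n}$ | $N^{-s/(2s+1)}$ | $q\le\beta\le q+5/2$ | $N^{-7/16}$ | $N^{-9/20}$ |
| $p(n)\propto n^{-2}$ | $N^{-\alpha/(2\alpha+1)}$ | all $\beta\ge q-1$ | no saturation | no saturation |

In general, when $\gamma>0$ and $\delta=0$, the minimax rate is attainable exactly when $\gamma\le s/(2\alpha)$.

## 5. Discussion

The two terms of $\Psi$ have different origins. The first reflects the size of the function class and binds every prior. The second is the price of the degree that restricted coefficients require. Its saturation is caused by a double zero of $F^{(q)}$, and so is invisible under a strict shape assumption. Among the laws (2.10), only polynomial tails make this price negligible at every smoothness.

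For $\beta<q$, the approximation order is determined in all the norms considered, but the prior mass only in $L_2$. The posterior results assume normal errors of known variance. We have not studied posterior computation for Algorithm 2; adapting the reversible jump sampler of [6] to it is a natural next step.
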